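# The Regret Exponent of Long-Term Safe Reinforcement Learning with Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent is *long-term safe* if, at every time step, its conditional probability of a future failure is at most $\delta$. We determine how much reward an agent must give up to remain long-term safe while it learns. The agent has unknown stochastic dynamics, $k$ binary safety signals, and a conservative policy whose risk is at most $\rho\delta$ for each signal, where $\rho<1$. If risk is constrained only at the initial state, regret over $K$ episodes is known to be of order $\sqrt K$. We show that long-term safety follows a different law. As $\delta\to0$, for every $k$ and all but countably many $\rho$, the minimax regret exponent is $\min\{1,\max\{1/2,1/p_k(\rho)\}\}$, where $p_k(\rho)$ is the tail exponent of an extremal problem for supermartingales. For two signals we solve this problem exactly. The exponent is $1/2$ up to $\rho\approx0.698$, takes every value between $1/2$ and $1$, and equals $1$ from $\rho\approx0.768$. For many signals, regret passes from square-root to linear at $\rho=(1+o(1))(\ln k)/k$.

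## 1 Introduction

Reinforcement learning (RL) on a physical system must control the chance of failure during training. The usual formulation bounds an expected cost measured from the initial state. That bound permits a policy to enter, occasionally, a situation in which failure is already certain.

Wachi, Hashimoto, and Hashimoto (2024) rule this out with a *long-term* constraint: at each time step, the rest of the episode must be safe with probability at least $1-\delta$. Their agent receives binary feedback and keeps a conservative policy in reserve. Their analysis concerns safety alone, and they leave reward performance for future work.

One would expect $\sqrt K$ regret, since a strictly feasible policy gives this rate for ordinary constrained MDPs. The usual argument bounds the Lagrange multiplier by the inverse safety margin. A long-term constraint, however, has a multiplier at every history. When there are several kinds of failure, such as collision and overheating, retreating to avoid one uses up the budget of another. The multipliers can then drive one another upward. We show that they develop a power-law tail and that this tail determines the regret.

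| | Constraint imposed at | Regret |
|---|---|---|
| Liu et al. (2021); Bura et al. (2022) | initial state | $\tilde O(\sqrt K)$ |
| Gan et al. (2023) | every history, approximately | $\tilde O(K^{2/3})$ |
| Wachi et al. (2024) | every time step | no bound |
| This paper | every history, exactly, for $k$ signals | matching upper and lower exponents |

*Table 1: Constraints and regret guarantees. The constraints of Gan et al. are incentive constraints.*

**Contributions.** We identify the minimax regret exponent with a probabilistic constant (Theorem 1). We attain it with an algorithm that, for fixed $k$, solves polynomially many linear programs of polynomial size (Theorem 2). We compute the constant for two signals (Theorem 3) and locate the threshold for many signals (Theorem 4). The one-signal case has regret $\tilde O(\sqrt K)$ for every $\rho<1$. With two signals and $\rho=3/4$, the optimal exponent is already about $0.84$.

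## 2 Related Work

**Safe RL.** Given a strictly feasible policy, square-root regret without violation is known for expected-cost constraints (Liu et al. 2021; Bura et al. 2022), including several constraints (Stradi et al. 2024). Wendl et al. (2026) use a conservative prior policy for safe exploration. Lu and Yi (2026) study the sample complexity of chance-constrained MDPs. Instantaneous constraints are treated by Amani, Thrampoulidis, and Yang (2021) with numeric feedback, and by Bennett, Misra, and Kallus (2023) with an offline binary oracle. Saligrama (2026) derives lower bounds from the need to stay safe under an indistinguishable alternative model. The last step of our lower bound is an argument of this kind.

**Long-term safety.** Haviv (1996) observed that a constraint imposed at the initial state need not hold conditionally later on. Constraints at every history are called participation constraints in mechanism design. Zhang, Cheng, and Conitzer (2022) give an exact polynomial-time planner for one such constraint in a known model. Gan et al. (2023) learn under approximate incentive constraints. Our planner discretizes promised values, as is standard in this literature.

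**Proof techniques.** Accumulating multipliers along a history comes from recursive contracts (Marcet and Marimon 2019). We also use a saddle-point envelope argument (Milgrom and Segal 2002), the good-$\lambda$ method (Burkholder and Gundy 1970), and the special-function method (Burkholder 1984). The algorithm borrows known and unknown states from Brafman and Tennenholtz (2002), and its analysis uses a Hellinger change of measure as in Foster et al. (2021).

## 3 Problem Statement

There are $S$ states, arranged in $T$ layers with initial state $s_1$, and at most $A$ actions per state. The reward $r(s,a)\in[0,1]$ is known. Taking $a$ at $s$ produces an observed outcome $(g,s')$ from an unknown law $P(\cdot\mid s,a)$. Here $s'$ is either a state in the next layer or the end of the episode, and $g\in\{0,1\}^k$. The value $g_j=0$ reports a failure of type $j$. The labels and $s'$ may be correlated, and a failure need not end the episode.

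Policies may be randomized and history-dependent. For a history $h$ ending in the state $s_t$, define the risk
$$R_j^\pi(h)=\Pr\{g_{\tau,j}=0\text{ for some }\tau\ge t\mid h\}.$$
A policy is **long-term safe** if
$$R^\pi_j(h)\le\delta\quad\text{for every }j\text{ and every }h\text{ of positive probability.}\tag{1}$$

**Goal.** Let $V^\pi$ be the expected total reward, and let $\pi^\star$ maximize it subject to (1), with value $V^\star$. A learner chooses policies $\pi_1,\dots,\pi_K$ and has regret $\mathbb E\sum_i(V^\star-V^{\pi_i})$. Fix $\Delta\in(0,1/4]$. The learner is **safe** if, on every admissible instance, all its policies satisfy (1) with probability at least $1-\Delta$.

**Difficulties and assumptions.** Without prior knowledge, even the first action cannot be certified. An instance is admissible if it satisfies the following assumption.

**Assumption 1.** The learner knows $\rho\in(0,1)$ and a Markov policy $\pi^\sharp$ whose risk from every state is at most $\rho\delta$ for every signal.

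The state space should be read as the operating region in which the conservative policy has been certified. In Wachi et al. (2024), Lipschitz bounds serve this purpose. We assume no parametric form for the feedback.

The **regret exponent** $\alpha_k(\rho,\delta)$ is the infimum of those $\alpha$ for which some safe learner has regret at most $C(SAT)^CK^\alpha$ on all admissible instances and for all $K$. The constant $C$ may depend on $k,\rho,\delta,\Delta,\alpha$.

Throughout, $|\lambda|$ is the $\ell_1$ norm, $\mathbf 1$ is the all-ones vector, and $\odot$ is the coordinatewise product. Vector inequalities are coordinatewise.

## 4 Characterizing Regret

### 4.1 Ladders

**Definition 1.** A *$\rho$-ladder* is an adapted process $(\lambda_t,u_t)\in\mathbb R_+^k\times[0,1]^k$ on a finite probability tree, deterministic at $t=0$, such that:

- **(L1)** every coordinate of $u$ is a supermartingale;
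- **(L2)** $\lambda_t\ge\lambda_{t-1}$, and $\lambda_{t,j}>\lambda_{t-1,j}$ only if $u_{t,j}=1$;
- **(L3)** $\langle\lambda_t,u_t\rangle\le\rho|\lambda_t|$ for all $t$;
- **(L4)** $|\lambda_0|=1$ and $\max_j\lambda_{0,j}\le\rho$.

Think of $u$ as risk divided by $\delta$, and of $\lambda$ as its price. By (L2), a price rises only when its constraint is tight. By (L3), continuing costs no more than retreating to $\pi^\sharp$.

The coordinates raised at time $t$ have total size at most $\langle\lambda_t,u_t\rangle$. Hence every ladder satisfies
$$\max_j\lambda_{t,j}\le\rho|\lambda_t|,\qquad |\lambda_t|\le\frac{|\lambda_{t-1}|}{1-\rho}.\tag{2}$$

Let $F_\rho(N)$ be the supremum, over $\rho$-ladders, of the probability that $|\lambda|$ reaches $N$. Set it to zero if there is no ladder. Define
$$p_k(\rho)=\liminf_{N\to\infty}\frac{-\ln F_\rho(N)}{\ln N}\in[0,\infty].$$
This function is nonincreasing in $\rho$. It is infinite when $k\rho<1$, because (L4) cannot then hold.

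### 4.2 Bounds on the Price of Risk

In this subsection and in Section 5, fix $p\in(1,2]$ and $\varepsilon>0$ such that
$$\rho+2\varepsilon<1,\qquad p<p_k(\rho+2\varepsilon).\tag{3}$$

We will make $\pi^\star$ robust to estimation error by abandoning it at suitable times. This leads to a *stopping problem* on a finite rooted tree. A node $h$ has a reward $r(h)\ge0$ and a cost $c(h)\in\mathbb R^k_+$. Its children $h'$ have positive probabilities $P(h'|h)$ summing to at most one, and labels $g(h')\in\{0,1\}^k$ satisfying
$$\sum_{h'}P(h'|h)(\mathbf 1-g(h'))\le\delta c(h).\tag{4}$$
A rule stops at $h$ with probability $q(h)$ and otherwise *passes* it. Its value and normalized risk are
$$V(h)=(1-q(h))\Big[r(h)+\sum_{h'}P(h'|h)V(h')\Big],$$
$$u(h)=q(h)(\rho+\varepsilon)\mathbf 1+(1-q(h))\Big[c(h)+\sum_{h'}P(h'|h)\,g(h')\odot u(h')\Big].$$
The problem is to maximize the value at the root subject to $u\le\mathbf 1$ at every node.

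**Lemma 1.** Suppose $r$ and $c$ are continuously differentiable in a parameter $\theta\in[0,1]$. Then the optimal value $f(\theta)$ is Lipschitz. For almost every $\theta$, there are an optimal rule and vectors $\lambda(h)\ge0$ with the following properties at every node of positive probability:

(a) $\lambda(h)\ge g(h)\odot\lambda(\text{parent of }h)$, with equality in each coordinate where $u_j(h)<1$. At the root, the right side is zero.

(b) $\langle\lambda(h),u(h)\rangle\le(\rho+\varepsilon)|\lambda(h)|+V(h)$.

Moreover, under this rule,
$$f'(\theta)\ge\mathbb E\sum_{h\text{ passed}}\big(\partial_\theta r(h)-\langle\lambda(h),\partial_\theta c(h)\rangle\big).\tag{5}$$

When the prices are much larger than the value, (a) and (b) nearly describe a ladder. This gives a moment bound that does not depend on the tree.

**Lemma 2.** Let $\Lambda$ and $\bar V$ be the maxima of $|\lambda|$ and $V$ along the random path of the rule in Lemma 1. There are $\delta_0,C_0>0$, depending only on $k,\rho,\varepsilon,p$, such that
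$$\|\Lambda\|_{L^p}\le C_0\|\bar V\|_{L^p}\qquad\text{whenever }\delta\le\delta_0.$$
No restriction on $\delta$ is needed if $k(\rho+2\varepsilon)<1$, or if every edge has label $\mathbf 1$.

### 4.3 Bounds by Hard Instances

Conversely, any ladder with a heavy enough tail can be turned into a small MDP that is hard to learn safely.

**Lemma 3.** Let $\rho'<\rho$, and let $p\ge1$ satisfy $p>p_k(\rho')$. For all sufficiently small $\delta$ and infinitely many $K$, there is an admissible instance with
$$A=2,\qquad T=O(\log K),\qquad S=O(\log^2K)$$
on which every safe learner has regret $\Omega(K^{1/p})$. This holds even if the state transition probabilities are known.

### 4.4 Resulting Regret Exponent

Let $\psi(p)=\min\{1,\max\{1/2,1/p\}\}$, and write $p_k(\rho\pm)$ for the one-sided limits.

**Theorem 1.** For every $k\ge1$ and $\rho\in(0,1)$,
$$\psi(p_k(\rho-))\le\liminf_{\delta\to0}\alpha_k(\rho,\delta)\le\limsup_{\delta\to0}\alpha_k(\rho,\delta)\le\psi(p_k(\rho+)).$$
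At every continuity point of $p_k$, and hence for all but countably many $\rho$,
$$\lim_{\delta\to0}\alpha_k(\rho,\delta)=\min\Big\{1,\ \max\Big\{\frac12,\ \frac1{p_k(\rho)}\Big\}\Big\}.$$

The idea is as follows. A state reached with probability about $1/K$ may never be observed, so the learner must allow for extra risk there. The price of that risk can be about $K^{1/p_k}$. Each episode then loses about $K^{1/p_k-1}$. Lemma 2 shows that no other pattern of uncertainty is worse, apart from the ordinary $\sqrt K$ estimation cost. All proofs are in the appendix.

## 5 Retreat-or-Probe Algorithm

Before each episode, let $n(s,a)$ count the samples of $(s,a)$, and let $\hat P$ be the empirical outcome law. Define
$$L=2^k(S+1)\ln(K+1)+\ln\frac{SAK^2}{\Delta},\qquad w(s,a)=\sqrt{\frac L{n(s,a)}},\qquad w_0=\frac\delta{3T}.$$
A state is *familiar* if $w(s,a)\le w_0$ for all its actions. A *plan* makes randomized decisions of three kinds.

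- **Act**, at a familiar state: take an action and continue the plan.
- **Retreat**, at any state: end the plan and follow $\pi^\sharp$.
- **Probe**, at an unfamiliar state: end the plan. With probability $\varepsilon\delta$, take the least-sampled action and then follow $\pi^\sharp$. Otherwise follow $\pi^\sharp$ at once.

Let $\mathcal Z=\{0,1/m,\dots,1\}^k$, where $m=\lceil\max\{1/\varepsilon,\sqrt K\}\rceil$. A plan is *certified* if it carries a promise $z\in\mathcal Z$ at every decision point and, conditionally on that point,
$$\Pr(\text{retreat})\,\rho\mathbf 1+\Pr(\text{probe})(\rho+\varepsilon)\mathbf 1+\hat{\mathbb E}\Big[\mathbb I\{\text{act}\}\Big(\frac{\mathbf 1-g+w(s,a)\mathbf 1}{\delta}+g\odot z'\Big)\Big]\le z.\tag{6}$$
Here $\hat{\mathbb E}$ uses $\hat P$, and $z'$ is the next promise, taken to be zero if the episode ends. Condition (6) must also hold after outcomes of empirical probability zero. Retreating with promise $\mathbf 1$ always satisfies it.

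With sums taken over the act decisions of an episode, put
$$X=\frac1T\sum r(s_t,a_t),\qquad Y=\sum w(s_t,a_t),\qquad G=\mathbb I\{\text{probe}\}+\frac1T\sum\frac{w(s_t,a_t)^2}{w_0^2}.$$
Then $X,Y\in[0,1]$ and $G\in[0,2]$.

> **Algorithm 1: Retreat-or-Probe.** Set $M=2K^{1/p}$. In each episode:
> 1. Update $\hat P$, $w$, and the familiar states.
> 2. Find a certified plan maximizing $\hat{\mathbb E}[X+Y+6MG]$.
> 3. Execute the plan and record every outcome.

Step 2 is backward induction over pairs $(s,z)$. For each pair, the variables are the decision probabilities and, for each outcome, the joint probabilities of the action and the next promise. Next promises are restricted to those already found feasible. The objective and (6) are linear in these variables. For fixed $k$ and $\varepsilon$, there are thus polynomially many linear programs, each of polynomial size.

**Theorem 2.** Under (3) and for $\delta\le\delta_0$, Algorithm 1 is safe and has regret
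$$\tilde O\big(S^2AT^3\delta^{-3}K^{1/p}\big).$$
The hidden constant depends only on $k,\rho,\varepsilon,p$. The result holds for every $\delta\in(0,1)$ if $k(\rho+2\varepsilon)<1$, or if failures end the episode.

In particular, one signal allows regret $\tilde O(\sqrt K)$ for all $\rho,\delta\in(0,1)$.

## 6 Evaluating the Exponent

**Two signals.** In this case the extremal problem has an explicit solution.

**Theorem 3.** For $\rho\le1/2$, we have $p_2(\rho)=\infty$. For $\rho>1/2$, the number $p_2(\rho)$ is the unique $p>0$ satisfying
$$\int_1^{\rho/(1-\rho)}\frac{z^p}{(1+z)^2}\,dz=\frac12.\tag{7}$$
Consequently, $\lim_{\delta\to0}\alpha_2(\rho,\delta)=\psi(p_2(\rho))$ for every $\rho\in(0,1)$.

Write $\gamma=1-\rho$. At $p=2$, equation (7) becomes $1/\gamma-\gamma+2\ln(2\gamma)=2$, with solution $\rho_-\approx0.698$. At $p=1$, it becomes $\gamma-\ln(2\gamma)=1$, with solution $\rho_+\approx0.768$.

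| Fraction of the budget used by $\pi^\sharp$ | Regret exponent as $\delta\to0$ |
|---|---|
| $\rho\le\rho_-$ | $1/2$ |
| $\rho_-<\rho<\rho_+$ | $1/p_2(\rho)$, increasing continuously from $1/2$ to $1$ |
| $\rho\ge\rho_+$ | $1$ |

*Table 2: The three regimes for two binary signals.*

**Many signals.** The condition $k\rho<1$ is enough for square-root regret, but it is too strict by a factor of $\ln k$.

**Theorem 4.** Fix $\xi\in(0,1)$. For all sufficiently large $k$,
$$p_k\Big((1-\xi)\frac{\ln k}k\Big)\ge2\ln k,\qquad p_k\Big((1+\xi)\frac{\ln k}k\Big)<1.$$
Consequently, for large $k$ and all sufficiently small $\delta$, the regret exponent is $1/2$ if $\rho\le(1-\xi)(\ln k)/k$ and is $1$ if $\rho\ge(1+\xi)(\ln k)/k$.

## 7 Conclusion

The regret of long-term safe learning is governed by the tail of the price of risk. A conservative policy that is strictly safe at every state can lead to square-root regret, linear regret, or any power in between.

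Our results concern finite MDPs and randomized policies, and the bounds match in the rare-failure limit. We have not optimized the polynomial factors. For $k\ge3$, we have not proved that $p_k$ is continuous, and we do not know a closed form for it.

## Appendix A: Proofs

### A.1 Preliminary Lemmas

For $n$ independent samples on $d$ outcomes, $\Pr\{\mathrm{KL}(\hat P\|P)>x\}\le(n+1)^de^{-nx}$ (Cover and Thomas 2006, Theorem 11.2.1). Also, $\|\sqrt P-\sqrt{\hat P}\|_2^2\le\mathrm{KL}(\hat P\|P)$. By a union bound, with probability at least $1-\Delta/K$,
$$\Big\|\sqrt{P(\cdot|s,a)}-\sqrt{\hat P(\cdot|s,a)}\Big\|_2\le w(s,a)\tag{8}$$
for every sampled pair in every episode.

Let $\{Q,Q'\}=\{P,\hat P\}$. For a function $\varphi$ of one outcome with values in $[0,b]$, inequality (8) implies
$$\mathbb E_Q\varphi\le\mathbb E_{Q'}\varphi+bw,\qquad \mathbb E_Q\varphi\le(1+1/T)\,\mathbb E_{Q'}\varphi+(1+T)bw^2.\tag{9}$$
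The first bound holds because total variation is at most the distance in (8). The second follows by squaring the triangle inequality $\sqrt{\mathbb E_Q\varphi}\le\sqrt{\mathbb E_{Q'}\varphi}+\sqrt b\,w$.

**Lemma 4.** Under (8), every plan satisfies
$$\mathbb E_QX\le\mathbb E_{Q'}[X+Y],\qquad \mathbb E_QY\le2\,\mathbb E_{Q'}Y,\qquad \mathbb E_QG\le6\,\mathbb E_{Q'}G.$$

*Proof.* Let $\varphi\in[0,b]$ be a function of the plan's trajectory. Apply (9) backward in time to its conditional expectations under $Q$. This gives
$$\mathbb E_Q\varphi\le\mathbb E_{Q'}[\varphi+bY],\qquad \mathbb E_Q\varphi\le3\,\mathbb E_{Q'}\Big[\varphi+2Tb\sum w^2\Big].$$
Use the first bound for $X$ and $Y$. Use the second for $G$, noting that $4T\sum w^2\le4T^2w_0^2G\le G$. ∎

**Lemma 5.** Under (8), every certified plan is long-term safe.

*Proof.* We show by backward induction that the risk at a decision point is at most $\delta z$. Retreating has risk at most $\rho\delta$, and probing has risk at most $(\rho+\varepsilon)\delta$. For an action, apply (9) to $1-g_j+\delta g_j\mathbb E[z_j'\mid a,g,s']$, which lies in $[0,1]$. Condition (6) completes the induction.

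At later time steps, after the plan has ended, the agent follows $\pi^\sharp$. Averaging over its internal randomness given the observed history yields (1). ∎

### A.2 Proof of Lemma 1

Let $x(h)$ be the probability of reaching $h$, and $y(h)$ the probability of passing it. Thus $x(\text{root})=1$, $x(h')=P(h'|h)y(h)$, and $0\le y\le x$. The vector $U(h)=x(h)u(h)$ satisfies
$$U(h)=(x(h)-y(h))(\rho+\varepsilon)\mathbf 1+y(h)c(h)+\sum_{h'}g(h')\odot U(h'),$$
so it is affine in $y$. The stopping problem is the linear program of maximizing $\sum_h y(h)r(h)$ subject to $U(h)\le x(h)\mathbf 1$. At unreached nodes we set $q=1$. Its Lagrangian is
$$\mathcal L(y,\nu;\theta)=\sum_hy(h)r(h)+\sum_h\langle\nu(h),x(h)\mathbf 1-U(h)\rangle,\qquad\nu\ge0.$$
A rule that passes each node with a sufficiently small positive probability is strictly feasible, uniformly in $\theta$. Hence optimal multipliers exist and are bounded uniformly in $\theta$.

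Given a saddle point $(y,\nu)$, define $\lambda(h)=g(h)\odot\lambda(\text{parent})+\nu(h)$. Complementary slackness gives (a).

For (b), compare $y$ with the rule that stops surely at $h$. The constraint terms at strict descendants of $h$ vanish for both rules. The other terms that change equal $x(h)[V(h)-\langle\lambda(h),u(h)\rangle]$ before the change and $-x(h)(\rho+\varepsilon)|\lambda(h)|$ after it. Since $y$ maximizes $\mathcal L(\cdot,\nu;\theta)$, (b) follows.

Now let $y$ be optimal at $\theta$, and let $\nu'$ be an optimal multiplier at $\theta'$. Then
$$f(\theta')\ge\mathcal L(y,\nu';\theta')\ge f(\theta)+\mathcal L(y,\nu';\theta')-\mathcal L(y,\nu';\theta).$$
This inequality, with $\theta$ and $\theta'$ in either order, shows that $f$ is Lipschitz. At a point of differentiability, let $\theta'\downarrow\theta$ along a sequence on which $\nu'\to\nu$. By continuity, $\nu$ is optimal at $\theta$, and
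$$f'(\theta)\ge\partial_\theta\mathcal L(y,\nu;\theta)=\sum_hy(h)\big(\partial_\theta r(h)-\langle\lambda(h),\partial_\theta c(h)\rangle\big).$$
This is (5). ∎

### A.3 Proof of Lemma 2

Put $\bar\rho=\rho+2\varepsilon$ and fix $x>0$. Let $\tau$ be the first time at which $|\lambda|>x$. Condition on a path up to $\tau$ along which $V\le\varepsilon x$. By (a) and (b),
$$|\lambda_\tau|\le x+\langle\lambda_\tau,u_\tau\rangle\le x+\bar\rho|\lambda_\tau|,$$
so $|\lambda_\tau|\le x/(1-\bar\rho)$.

Each nonzero coordinate of $\lambda_\tau$ equals its value when it was last raised, at which time its risk coordinate was $1$. By (b), it is at most $(\rho+\varepsilon)|\lambda_\tau|+\varepsilon x\le\bar\rho|\lambda_\tau|$.

Follow the path after $\tau$. As soon as it ends, crosses an edge with a failure label, or enters a node with $V>\varepsilon x$, freeze $\lambda$ at its previous value and set $u=0$. After dividing $\lambda$ by $|\lambda_\tau|$, this process is a $\bar\rho$-ladder. Indeed, (L1) follows from the recursion for $u$, (L2) from (a), (L3) from (b), and (L4) from the previous paragraph.

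By (4) and backward induction, the probability of later crossing an edge with $g_j=0$ is at most $\delta u_{\tau,j}\le\delta$. Therefore, for $N>1$,
$$\Pr\{\Lambda>Nx,\ \bar V\le\varepsilon x\}\le\big[F_{\bar\rho}((1-\bar\rho)N)+k\delta\big]\Pr\{\Lambda>x\}.$$
By (3), we can choose $N$ and then $\delta_0$ so that the bracket is at most $N^{-p}/2$. Add $\Pr\{\bar V>\varepsilon x\}$ and integrate against $px^{p-1}dx$:
$$N^{-p}\,\mathbb E\Lambda^p\le\tfrac12N^{-p}\,\mathbb E\Lambda^p+\varepsilon^{-p}\,\mathbb E\bar V^p.$$
All terms are finite, so the bound follows.

If every edge has label $\mathbf 1$, the term $k\delta$ is absent. If $k\bar\rho<1$, no $\bar\rho$-ladder exists, so the event on which we conditioned is empty. ∎

### A.4 Proof of Theorem 2

**Lemma 6.** Under (8) and the hypotheses of Theorem 2, some certified plan satisfies
$$\mathbb E[X+MG]\ge V^\star/T-C_2M^{1-p}$$
in the true model, where $C_2$ depends only on $k,\rho,\varepsilon,p$.

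*Proof.* We raise the costs of $\pi^\star$ gradually from their true values to pessimistic values, and raise the exploration bonus at the same time.

*Step 1: the stopping problems.* Take the tree of histories that have positive probability under $\pi^\star$, cut at the first unfamiliar state. At a familiar node, let $\bar r$, $\bar w$, and $\bar c$ be the expectations of $r$, $w$, and $\mathbf 1-g$ for the next step of $\pi^\star$. Define the node data as follows.

| Node | $r_0$ | $c_0$ | $\beta$ | $\zeta$ |
|---|---|---|---|---|
| familiar | $\bar r/T$ | $\bar c/\delta$ | $(3\bar w/\delta)\mathbf 1$ | $\mathbb E_a[w^2]/(Tw_0^2)$ |
| unfamiliar | $V^{\pi^\star}(h)/T$ | $R^{\pi^\star}(h)/\delta$ | $\mathbf 1-c_0$ | $1$ |

Here $V^{\pi^\star}(h)$ is the expected remaining reward. For a constant $C_1$ chosen below, set
$$r_\theta=r_0+M_\theta\zeta,\qquad c_\theta=c_0+\theta\beta,\qquad M_\theta=(M-1)e^{2C_1(\theta-1)}.$$
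Condition (4) holds. At $\theta=0$, the rule that never stops is feasible, so $f(0)\ge V^\star/T$.

*Step 2: the derivative.* Take the rule of Lemma 1 at $\theta$. Summing over passed nodes, let
$$G'=\sum\zeta,\qquad D=\sum\|\beta\|_\infty,\qquad Z=\mathbb EG'.$$
The familiar nodes contribute $T^{-1}\sum\bar w/w_0\le\min\{1,\sqrt{G'}\}$ to $D$, by Cauchy–Schwarz. The contribution of an unfamiliar node obeys the same bound. With $p'=p/(p-1)\ge2$, it follows that $(D/2)^{p'}\le G'$. Hence $\|D\|_{L^{p'}}\le2Z^{1/p'}$.

We also have $V(h)\le1+M_\theta\mathbb E[G'\mid h]$ and $G'\le2$. Doob's maximal inequality gives $\|\bar V\|_{L^p}\le1+2p'M_\theta Z^{1/p}$. By Hölder's inequality and Lemma 2,
$$\mathbb E\sum\langle\lambda,\beta\rangle\le\mathbb E[\Lambda D]\le C_1\big(Z^{1/p'}+M_\theta Z\big),\qquad C_1:=4p'C_0.$$
Since $\partial_\theta M_\theta=2C_1M_\theta$, inequality (5) yields
$$f'(\theta)\ge C_1\big(M_\theta Z-Z^{1/p'}\big)\ge-C_1M_\theta^{1-p}.$$
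The last step uses $Z^{1/p'}=(M_\theta Z)^{1/p'}(M_\theta^{1-p})^{1/p}\le M_\theta Z+M_\theta^{1-p}$. As $M_\theta\ge e^{-2C_1}M/2$, integration gives $f(1)\ge V^\star/T-C_2M^{1-p}$.

*Step 3: the plan.* Take an optimal rule at $\theta=1$. Follow $\pi^\star$, retreat when the rule stops, and probe when it passes an unfamiliar node. Since $r_0\le1$ at unfamiliar nodes, this plan has $\mathbb E[X+MG]\ge f(1)$.

Let its promise at $h$ be $u(h)$ rounded down to $\mathcal Z$. Outside the tree, let it retreat with promise $\mathbf 1$. At a familiar node, (9) bounds the left side of (6) by
$$u(h)-\big[q\varepsilon+(1-q)\bar w/\delta\big]\mathbf 1.$$
At an unfamiliar node, that left side equals
$$u(h)-\big[q\varepsilon+(1-q)(1-\rho-\varepsilon)\big]\mathbf 1.$$
Both brackets are at least $1/m$, because $\bar w\ge K^{-1/2}$ and $\rho+2\varepsilon<1$. The plan is therefore certified. ∎

*Proof of Theorem 2.* Safety follows from Lemma 5. Consider an episode in which (8) holds. Lemmas 4 and 6 and the optimality of the chosen plan give, for that plan,
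$$V^\star/T-C_2M^{1-p}\le\hat{\mathbb E}[X+Y+6MG]\le\mathbb E[X+3Y+36MG].$$
Its true value is at least $T\,\mathbb EX$. Failure of (8) adds at most $T$ to the expected regret. The regret is thus at most
$$T+T\Big(C_2KM^{1-p}+3\,\mathbb E\sum_iY_i+36M\,\mathbb E\sum_iG_i\Big).$$

Each state-action pair is used at most once per episode. Summing over all act decisions gives
$$\sum w\le2\sqrt{LSAKT},\qquad\sum w^2\le LSA(1+\ln K).$$
Each probe, with probability $\varepsilon\delta$, samples a pair that has fewer than $L/w_0^2$ samples. The expected number of probes is therefore at most $2SAL/(\varepsilon\delta w_0^2)$. Hence $\mathbb E\sum_iG_i=\tilde O(S^2AT^2\delta^{-3})$. Substituting $M=2K^{1/p}$ and using $p\le2$ completes the proof. ∎

### A.5 Proof of Lemma 3

Choose $p_0$ with $p_k(\rho')<p_0<p$, and put $\sigma=(\rho-\rho')/(k+3)$. For arbitrarily large $N$, there is a $\rho'$-ladder that reaches $N$ with probability at least $N^{-p_0}$. Cut its tree at the nodes where $|\lambda|$ first reaches $N$, and call these nodes *successful*.

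*Step 1: a repeatable block.* Replace $\lambda$ by $\lambda+\sigma\mathbf 1$ and $u$ by $(1-\sigma)u+\sigma\mathbf 1$. Properties (L1) and (L2) persist, and now
$$u\ge\sigma\mathbf 1,\qquad\langle\lambda,u\rangle\le(\rho'+(k+1)\sigma)|\lambda|,\qquad\max_j\lambda_j\le(\rho'+\sigma)|\lambda|.\tag{10}$$
Write $\lambda_0$ for the new initial vector, and set $\Theta=2N/(\sigma(1-\rho))$. By (2), a successful node has $|\lambda|\ge N$ and $\lambda\le\Theta\lambda_0$.

Attach to each successful node a path along which its vector rises to $\Theta\lambda_0$. To do so, divide the segment between these vectors into $d=\lceil4/(\sigma^2(1-\rho))\rceil$ equal pieces, each of $\ell_1$ length at most $\sigma N$. Traverse each piece one coordinate at a time, using one node per coordinate. At the node for coordinate $j$, set $u_j=1$ and all other coordinates of $u$ to $\sigma$. Give probability $\sigma$ to every new edge, including one exit edge from the last node.

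The endpoints of the pieces satisfy the last inequality of (10), by convexity. So the node for coordinate $j$ has $\lambda_j\le(\rho'+2\sigma)|\lambda|$ and $\langle\lambda,u\rangle\le(\rho'+3\sigma)|\lambda|$. Thus every node of the resulting *block* satisfies
$$\langle\lambda,\rho\mathbf 1-u\rangle\ge\sigma|\lambda|.\tag{11}$$
Because $u\ge\sigma\mathbf 1$, the supermartingale inequality holds across each new edge, whatever vector in $[0,1]^k$ follows it.

The probability of leaving through an exit edge is at least $\sigma^{kd+1}N^{-p_0}$. Fix $N$ so large that this exceeds $\Theta^{-p}$. Multiply all edge probabilities by a common $\kappa\in(0,1)$ so that it equals $\Theta^{-p}$. From now on the block is fixed, and $\delta\le(1-\kappa)/(2k)$.

*Step 2: two instances.* Chain $n$ copies of the block, with all exits of one copy leading to the root of the next. Multiply $\lambda$ by $\Theta^{i-1}$ in copy $i$. The last copy leads to a childless *target*, which has the block root's vector $u$ and has $\lambda=\Theta^n\lambda_0$. Add an initial state with $u=\mathbf 1$ and $\lambda=\lambda_0$, leading to the first root with probability $\kappa$. Adding time to the state gives $T=O(n)$ and $S=O(n^2)$.

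Define $c(s)=u(s)-\sum_{s'}P(s'|s)u(s')\in[0,1]^k$. Each state has two actions.

- **Stop** ends the episode, and each signal fails with probability $\rho\delta$. This is $\pi^\sharp$.
- **Go** moves to $s'$ without failure with probability $P(s'|s)$. For each $j$, with probability $\delta c_j(s)$, signal $j$ alone fails and the episode ends. Otherwise the episode ends safely.

The only reward is $1$, for going at the initial state. Call this instance *good*. Always going has risk $\delta u$, so $V^\star=1$. The *bad* instance differs only at the target, where $c$ is increased by $\eta\mathbf 1$, with $\eta=\sigma/\Theta$. Both instances are admissible.

*Step 3: the cost of being safe in the bad instance.* Define
$$H(s)=\eta\,\Theta^n|\lambda_0|\Pr\{\text{always going reaches the target from }s\}.$$
In copy $i$, this probability is at most $\Theta^{-p(n-i)}\le\Theta^{-(n-i)}$, while $|\lambda(s)|\ge\Theta^{i-1}|\lambda_0|$. Hence $H(s)\le\sigma|\lambda(s)|$. The same bound holds at the target.

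Take a policy that is long-term safe in the bad instance. Let $\delta v(h)$ be its risk there, and let $q(h)$ be its probability of stopping. We claim that, at each non-initial history of positive probability,
$$\langle\lambda,v-u\rangle\ge H.\tag{12}$$
With primes denoting successors, the risk recursion gives
$$v-u=q(\rho\mathbf 1-u)+(1-q)\Big[\eta\,\mathbb I\{\text{target}\}\mathbf 1+\sum_{s'}P(s'|s)(v'-u')\Big].$$
A coordinate raised at a successor has $u_j'=1\ge v_j'$. Therefore $\langle\lambda,v'-u'\rangle\ge\langle\lambda',v'-u'\rangle$. Together with (11), this proves (12) by backward induction.

At the initial state, where $u=\mathbf 1$, the same recursion yields
$$0\ge\langle\lambda_0,v-\mathbf 1\rangle\ge-q|\lambda_0|+(1-q)\kappa\eta\,\Theta^{n(1-p)}|\lambda_0|.$$
Hence $q\ge\frac12\kappa\eta\,\Theta^{n(1-p)}$. The policy's value is $1-q$ in both instances.

*Step 4: indistinguishability.* Let $K=\lceil\Theta^{pn}/4\rceil$. For $i\le K$, consider the event that the target was not visited before episode $i$ and that $\pi_i$ is long-term safe in the bad instance. This event has the same probability in both instances. In the bad instance, that probability is at least $1-\Delta-(i-1)\Theta^{-pn}\ge1/2$.

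No policy has value above $1$. The regret in the good instance is therefore at least
$$\tfrac14K\kappa\eta\,\Theta^{n(1-p)}=\Omega(\Theta^n)=\Omega(K^{1/p}).$$
∎

### A.6 Proof of Theorem 1

Always following $\pi^\sharp$ gives $\alpha_k\le1$. If $1<p\le2$ and $p<p_k(\rho+)$, then (3) holds for some $\varepsilon$. Theorem 2 then gives $\alpha_k\le1/p$ for all small $\delta$. Optimizing over $p$ proves the upper bound.

Two-armed Bernoulli bandits have minimax regret $\Omega(\sqrt K)$ (Auer et al. 2002). They embed in our model with $T=2$ and no failures, so $\alpha_k\ge1/2$. If $p\ge1$ and $p>p_k(\rho-)$, Lemma 3 applies for some $\rho'<\rho$. Its instances have size polylogarithmic in $K$, so $\alpha_k\ge1/p$ for all small $\delta$. This proves the lower bound.

Finally, a monotone function has at most countably many discontinuities. ∎

### A.7 Proof of Theorem 3

Let $\rho\ge1/2$, $\gamma=1-\rho$, and $z_*=\rho/\gamma$. Write $I(p)$ for the integral in (7). For $\rho>1/2$, it increases strictly from $I(0)=1/2-\gamma$ to infinity. The root of (7) is therefore unique. It is continuous in $\rho$ and tends to infinity as $\rho\downarrow1/2$.

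*If $p>0$ and $I(p)<1/2$, then $p_2(\rho)\ge p$.* By (2), the ratio of the two coordinates of $\lambda$ stays in $[1/z_*,z_*]$. For $\lambda_1\ge\lambda_2$, define
$$\Phi(\lambda,u)=\lambda_1^p-(1-u_2)\lambda_2^p\,\Gamma(\lambda_1/\lambda_2),\qquad\Gamma(z)=\int_1^z\frac{py^{p-1}}{\gamma(1+y)}\,dy.$$
Define $\Phi$ symmetrically for $\lambda_2\ge\lambda_1$. The definitions agree on the diagonal. The function $\Phi$ is affine and nondecreasing in $u$.

By (L3), at most one coordinate rises at each step. Suppose it is the first. Then $u_1=1$, and (L3) gives $1-u_2\ge\gamma(1+\lambda_1/\lambda_2)$ at the new value of $\lambda_1$, and hence at all smaller values. Raise $\lambda_1$ continuously, holding the new $u$ fixed. While $\lambda_1\le\lambda_2$, the function $\Phi=\lambda_2^p$ is constant. Afterwards,
$$\frac{\partial\Phi}{\partial\lambda_1}=p\lambda_1^{p-1}\Big(1-\frac{1-u_2}{\gamma(1+\lambda_1/\lambda_2)}\Big)\le0.$$
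Thus $\Phi(\lambda_t,u_t)\le\Phi(\lambda_{t-1},u_t)$. By (L1), $\Phi(\lambda_t,u_t)$ is a supermartingale, with initial value at most $1$.

The function $z^p-\Gamma(z)$ is nonincreasing on $[1,z_*]$. Integration by parts gives
$$z_*^p-\Gamma(z_*)=\frac{1/2-I(p)}\gamma>0.$$
The smaller coordinate of $\lambda$ is at least $\gamma|\lambda|$, so $\Phi\ge\gamma^{p-1}(1/2-I(p))|\lambda|^p$. Markov's inequality yields $F_\rho(N)=O(N^{-p})$. At $\rho=1/2$ this applies to every $p$, and for $\rho<1/2$ there are no ladders.

*If $I(p)>1/2$, then $p_2(\rho)\le p$.* Take a large $n$, and put $b=z_*^{1/n}$ and $x_i=\gamma(1+b^i)$, so that $x_n=1$. We build a chain with states $(j,i)$, where $j\in\{1,2\}$ and $1\le i<n$. Write $j'$ for the other signal. At time $t$ in state $(j,i)$, set
$$\lambda_j=\frac{b^{t+1}}{1+b},\qquad\lambda_{j'}=b^{-i}\lambda_j,\qquad u_j=1,\qquad u_{j'}=1-x_i.$$
Start at $(1,1)$. Move to $(j,i+1)$ with probability $x_i/x_{i+1}$, and otherwise switch to $(j',1)$. A move to $(j,n)$ kills the chain, which means that $\lambda$ is frozen and $u=0$.

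Each step preserves the mean of $u_{j'}$, and only a coordinate whose new risk is $1$ is raised. Condition (L3) holds with equality while the chain is alive, and (L4) holds because $b\le z_*$. So this is a $\rho$-ladder.

The first switch occurs at step $i$ with probability $f_i=x_1(1/x_i-1/x_{i+1})$. As $n\to\infty$,
$$\sum_{i=1}^{n-1}f_ib^{pi}=(1+b)\sum_{i=1}^{n-1}b^{pi}\int_{b^i}^{b^{i+1}}\frac{dz}{(1+z)^2}\longrightarrow2I(p)>1.$$
Fix $n$ for which this sum exceeds $1$. The survival probability $a_t$ equals $1$ for $t\le n-2$ and satisfies $a_t=\sum_if_ia_{t-i}$ afterwards. Induction gives $a_t\ge b^{-pt}$. On survival, $|\lambda_t|\ge b^t/2$. Hence $p_2(\rho)\le p$.

The statement about $\alpha_2$ follows from continuity and Theorem 1. ∎

### A.8 Proof of Theorem 4

*Below the threshold.* Let $\rho=(1-\xi)(\ln k)/k$ and $\eta=\xi/6$. Divide a ladder into epochs. Set $\tau_0=0$ and $W_i=|\lambda_{\tau_i}|$, and let $\tau_{i+1}$ be the first time at which $|\lambda|\ge(1+\eta)W_i$. For large $k$, (2) gives
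$$W_{i+1}\le\frac{1+\eta}{1-\rho}W_i\le e^\eta W_i.$$

Put $\mu_i=\lambda_{\tau_i}+(\rho/k)\mathbf 1$. If epoch $i$ is completed, let $J_i$ be the set of coordinates raised during it, and define
$$y_i=\frac1{W_i}\sum_{j\in J_i}\mu_{i,j}.$$
Otherwise set $y_i=0$. By (L1), (L2), and optional stopping, coordinate $j$ is raised after $\tau_i$ with conditional probability at most $u_{\tau_i,j}$. By (L3), the conditional mean of $y_i$ is at most $2\rho$. Therefore
$$\mathbb E\prod_{i<n}y_i\le(2\rho)^n.\tag{13}$$

We next bound this product from below when $n$ epochs are completed. Let $d_i=\sum_j\ln(\mu_{i+1,j}/\mu_{i,j})$. By (2), $\mu_{i+1,j}\le\rho(1+3\eta)W_i$ for large $k$. The log-sum inequality gives
$$\rho(1+3\eta)W_id_i\ge\sum_{j\in J_i}\mu_{i+1,j}\ln\frac{\mu_{i+1,j}}{\mu_{i,j}}\ge\eta W_i\ln\frac\eta{y_i}.$$
The sum of the $d_i$ telescopes, and
$$\sum_{i<n}d_i\le k\ln(2kW_n)\le k(\ln2k+n\eta).$$
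Since $(1+3\eta)k\rho\le(1-\xi/2)\ln k$, we obtain
$$\prod_{i<n}y_i\ge c\,\big(\eta k^{-1+\xi/2}\big)^n,$$
where $c>0$ depends only on $k$ and $\xi$.

By (13), the probability of completing $n$ epochs is at most $c^{-1}(2\rho k^{1-\xi/2}/\eta)^n$. For large $k$, this is at most $c^{-1}k^{-\xi n/3}$. Reaching $N$ requires at least $(\ln N)/\eta-1$ completed epochs. Thus $p_k(\rho)\ge\xi\ln k/(3\eta)=2\ln k$.

*Above the threshold.* Let $\rho=(1+\xi)(\ln k)/k$ and $b=k^{(1+\xi/2)/k}$. Fix $p<1$ with $p(1+\xi/2)>1$.

Raise the coordinates in cyclic order. The process survives each step with probability $b^{-p}$ and is otherwise killed. At time $t$, the coordinate raised $i$ steps ago, for $0\le i<k$, has price $Cb^{t-i}$, where $C$ makes $|\lambda_0|=1$. Its risk coordinate is $1$ if $i=0$ and $b^{-p(k-i)}$ otherwise.

Properties (L1) and (L2) hold by construction. While the process is alive, as $k\to\infty$,
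$$\frac{\langle\lambda_t,u_t\rangle}{Cb^t}\le1+kb^{-pk}\to1,\qquad\frac{\rho|\lambda_t|}{Cb^t}\ge\frac{\rho(1-b^{-k})}{\ln b}\to\frac{1+\xi}{1+\xi/2}>1.$$
So (L3) and (L4) hold for large $k$. This ladder reaches $b^t$ with probability $b^{-pt}$, and hence $p_k(\rho)\le p<1$.

For the statements about regret, apply both bounds with $\xi/2$ in place of $\xi$, and use monotonicity of $p_k$, Theorem 2, and Lemma 3. ∎
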